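# The Price of Rebuilding the Model: Tight Downlink Bounds for Dimension-Free Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DeComFL (Li et al., 2025) removes the model dimension from the communication cost of federated learning by letting clients rebuild the model from a history of scalars. Its downlink cost, however, grows with the total number of clients $M$. We ask whether communication can be free of the dimension and of the population at no extra cost, and show that it cannot.

Let $\kappa$ be the effective rank, $\epsilon$ the target squared gradient norm, and $\rho$ the ratio of client curvature to global curvature. Put $N=\epsilon^{-3/2}\min\{\rho,\epsilon^{-1/2}\}$. For $M\gtrsim1/\epsilon$ uniformly sampled clients and a near-minimal number of participations, the optimal total communication in high dimension is
$$\widetilde\Theta\Big(\frac{\kappa}{\epsilon}\min\{M,N\}\Big)\ \text{bits}.$$
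The lower bound allows arbitrary messages and clients with unlimited memory and computation. It shows that replaying the history is optimal when client curvature is unrestricted. When $\rho=O(1)$, we reduce the large-population cost from $\kappa/\epsilon^3$ to the optimal $\kappa/\epsilon^{5/2}$ by having clients use the seeds of future rounds. In both cases $\widetilde O(\kappa/\epsilon^2)$ uplink bits suffice.

## 1 Introduction

In federated learning (FL), a server trains a model by exchanging messages with a few sampled clients at a time. These messages usually have the dimension $d$ of the model. DeComFL (Li et al., 2025) replaces them with finite differences along shared random directions. The server logs the averaged scalars, and a sampled client replays the part of the log that it missed.

With $m$ clients per round and effective rank $\kappa$, Table 1 of that paper gives an uplink cost of $O(\kappa/\epsilon^2)$ and a downlink cost of $O(M\kappa/(m\epsilon^2))$. The extra factor $M/m$ is the price of rebuilding the model. It is very large when a small fraction of the devices participates in each round.

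There are reasons to hope that this price is avoidable. A late client needs only a point with nearly the right gradient, and low effective rank makes gradients insensitive to large random errors in the model. The client also has its own data as side information. This suggests our question:

> *How much must a late client be told, and how does the optimal dimension-free communication depend on the number of clients?*

We answer it up to logarithmic factors.

- **Clients must download about a whole log.** The log has $\Theta(\kappa/\epsilon)$ entries. Every protocol with polynomial communication needs $\widetilde\Omega(N)$ participations by clients that have each received $\widetilde\Omega(\kappa/\epsilon)$ bits (Theorem 2). This determines the dependence on $M$ (Corollary 1).
- **A matching algorithm.** Variance reduction is compatible with scalar communication if clients evaluate directions belonging to later rounds (Theorem 1). This improves on the best tuning of the DeComFL bound by a factor of up to $\epsilon^{-1/2}$.
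- **Random participation has a polynomial cost.** A server that may keep one cohort throughout training can beat the optimal cost for sampled clients (Theorem 3).

## 2 Related Work

**Scalar communication.** Shared random projections are used in CORE (Yue et al., 2023), DeComFL, and its preconditioned successor HiSo (Li et al., 2026). FedKSeed (Qin et al., 2024) limits the catch-up cost through a finite pool of seeds. These works give algorithms and do not determine how much catching up is necessary.

**Low effective rank.** Malladi et al. (2023) and Zhang et al. (2024) bound the Hessian by a matrix of small trace. Akiyama (2026) shows that a pointwise trace-norm bound suffices for zeroth-order descent, and our Lemma 1 is a variant of that estimate. Peng et al. (2026) determine the single-machine query complexity under a trace bound.

**Lower bounds.** The closest downlink bounds are those of Gruntkowska et al. (2024) and Tyurin (2025). They concern zero-respecting methods with random sparsifiers, and they scale with $d$. Ours counts bits for arbitrary protocols under low effective rank.

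The two regimes of $N$ match the stochastic oracle complexities of Arjevani et al. (2023). Zhou et al. (2026) use a recursive multiscale construction to fit a long hidden path into few dimensions. We need a different construction of this type, because our clients see their entire loss. Our information argument draws on pointer chasing (Nisan and Wigderson, 1993), uniquely intersecting sets (Razborov, 1992), and hide-and-seek problems (Shamir, 2014).

**Variance reduction and data reuse.** Our algorithm sketches the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018). Theorem 3 applies the noise-addition method of adaptive data analysis (Dwork et al., 2015; Feldman and Steinke, 2018).

## 3 Rebuilding the Model at Fewer Clients

### 3.1 Preliminaries and Communication Model

Client $i$ holds a $C^2$ loss $f_i:\mathbb R^d\to\mathbb R$. Let $f=\frac1M\sum_i f_i$, with $f(0)-\inf f\le D$. A protocol *succeeds* if the server outputs $\hat x$ with $\|\nabla f(\hat x)\|^2\le\epsilon$.

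A protocol is a sequence of *sessions*. In a session, the server sends a bit string to one client, and that client replies. Either string may be empty. A round with $m$ clients counts as $m$ sessions.

The schedule of clients is independent of the losses. All parties share randomness. Each client knows its loss completely and remembers its own sessions. Bits are summed over all links, as in Li et al. (2025).

For a shared direction $z\sim\mathcal N(0,I_d)$, write
$$g_i(x;z)=\frac{f_i(x+\mu z)-f_i(x)}{\mu}.$$
We transmit a real number $a$ by subtractive dithering. The sender transmits $\lfloor a/\Delta+U\rfloor$, where $U$ is fresh, shared and uniform on $[0,1)$. The receiver decodes $\Delta(\lfloor a/\Delta+U\rfloor-U+\frac12)$. Conditionally on $a$ and all earlier randomness, the error is uniform on $[-\Delta/2,\Delta/2]$.

### 3.2 Using the Seeds of Future Rounds

Each new client downloads the log, so we want to involve few clients. Variance reduction does this by reusing old gradient information. However, an old scalar describes a gradient only along an old direction, while the descent analysis needs a fresh direction at each step.

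We therefore ask a client to evaluate the directions of all remaining rounds in the current epoch. These directions have not yet influenced the model, so each is still fresh when its round arrives. The server holds the extra scalars until then, and the log grows by only $P$ entries per round.

### 3.3 The Algorithm

**Algorithm 1.** Start with $x_0=0$, shared directions $z_{r,p}$, and accumulators $a_{r,p}=0$, for $0\le r<R$ and $1\le p\le P$. Divide the rounds into epochs of length $q$. In round $r$:

1. Sample $m_0$ clients if $r$ starts an epoch, and $m_1$ otherwise, independently and uniformly.
2. Send each sampled client the log entries it lacks, so that it can rebuild the iterates.
3. For every $p$ and every $t\ge r$ in the epoch, client $i$ transmits $g_i(x_r;z_{t,p})$ if $r$ starts the epoch. Otherwise it transmits $g_i(x_r;z_{t,p})-g_i(x_{r-1};z_{t,p})$. The server adds the average reply to $a_{t,p}$.
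4. The server rounds $a_{r,p}$ to $\hat a_{r,p}$ by dithering and logs it. This defines
$$x_{r+1}=x_r-\frac\eta P\sum_{p=1}^P\hat a_{r,p}z_{r,p}.$$

Output a uniformly chosen $x_r$ with $r<R$.

For $q=1$, this is DeComFL with one local step and rounded scalars.

## 4 Convergence and Communication Cost Analysis

### 4.1 Convergence Analysis

We write $\|\cdot\|_*$ for the trace norm. Proofs appear in Appendix B.

**Assumption 1 (Bounded dissimilarity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_G$ for all $i$ and $x$.

**Assumption 2 (Effective rank).** For some $\kappa,\rho\ge1$ and all $x$, we have $\|\nabla^2f(x)\|\le L$ and $\|\nabla^2f(x)\|_*\le\kappa L$. Each $f_i$ satisfies the same bounds with $\rho L$ in place of $L$.

We treat $L,D,\sigma_G$ as positive constants and take $\epsilon$ sufficiently small in terms of them. Define
$$N=\epsilon^{-3/2}\min\{\rho,\epsilon^{-1/2}\}.$$

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, for every $M$ and $d$, Algorithm 1 with suitable parameters succeeds with probability at least $3/4$. It uses $O(N)$ sessions, and its uplink and downlink costs in bits are, respectively,
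$$O\Big(\frac{\kappa}{\epsilon^2}\log\frac\kappa\epsilon\Big)\qquad\text{and}\qquad O\Big(\frac\kappa\epsilon\min\{M,N\}\log\frac\kappa\epsilon\Big).$$

### 4.2 Communication Cost Analysis

Call a session *$b$-informed* if its client has received more than $b$ bits in total, including the current message.

**Theorem 2 (Lower bound).** There is a constant $c_0$ with the following property. Let $M\ge\sigma_G^2/\epsilon$ and $d\ge\kappa LD/\epsilon$. Consider any protocol with at most $S\ge1$ sessions and at most $C\ge1$ bits, and suppose that
$$n:=\lceil c_0\ln(MSC/\epsilon)\rceil\le\epsilon^{-1/50}.$$
Then there are numbers
$$b=\Omega\Big(\frac{\kappa}{\epsilon\,n^{11}}\Big),\qquad N_0=\Omega\Big(\frac{N}{n^{34}}\Big),$$
and an instance satisfying Assumptions 1 and 2, on which the probability of succeeding with at most $N_0$ $b$-informed sessions is at most $1/10$.

**Remark 1.** The instance has a single matrix $H$ with $\|H\|\le L$ and $\operatorname{tr}H\le\kappa L$ such that $\pm\nabla^2f\preceq H$ and $\pm\nabla^2f_i\preceq\rho H$ everywhere. Raising the top eigenvalue of $H$ to $L$ shows that it satisfies Assumptions 1–4 of Li et al. (2025), with effective rank at most $\kappa+1$ and no sampling noise.

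Below, tildes hide powers of $\log(MSC/\epsilon)$.

**Corollary 1 (Dependence on the population).** In the setting of Theorem 2, suppose clients are sampled uniformly, either one at a time or in independent rounds of fixed sizes. Suppose the protocol succeeds with probability at least $3/4$ on every instance. Then on some instance, with probability at least $1/2$, it sends
$$\widetilde\Omega\Big(\frac\kappa\epsilon\,N\min\Big\{1,\frac MS\Big\}\Big)$$
downlink bits. Moreover, $S=\widetilde\Omega(N)$. Among protocols with $S=\widetilde O(N)$, the optimal total communication is $\widetilde\Theta(\frac\kappa\epsilon\min\{M,N\})$.

*Proof.* On the instance of Theorem 2, there are more than $N_0$ informed sessions with probability at least $0.65$. In particular, $S>N_0$. By a Chernoff bound, with probability at least $0.99$ no client has more than $6S/M+\log_2(100M)$ sessions. Dividing $N_0$ by this quantity gives a lower bound on the number of clients that receive more than $b$ bits. Theorem 1 supplies the matching upper bound. ∎

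The table compares costs for $M\gtrsim1/\epsilon$, without logarithms. The DeComFL row uses $P\asymp\kappa$ and $m\asymp1/\epsilon$, the largest $m$ that its step-size condition permits at the stated rate. It charges only clients that are actually sampled.

| | Sessions | Uplink | Downlink |
|---|---|---|---|
| DeComFL | $\epsilon^{-2}$ | $\kappa\epsilon^{-2}$ | $\frac\kappa\epsilon\min\{M,\epsilon^{-2}\}$ |
| Lower bound, $\rho\ge\epsilon^{-1/2}$ | budget $\epsilon^{-2}$ | any polynomial | $\frac\kappa\epsilon\min\{M,\epsilon^{-2}\}$ |
| Algorithm 1, $\rho=O(1)$ | $\epsilon^{-3/2}$ | $\kappa\epsilon^{-2}$ | $\frac\kappa\epsilon\min\{M,\epsilon^{-3/2}\}$ |
| Lower bound, $\rho=O(1)$ | budget $\epsilon^{-3/2}$ | any polynomial | $\frac\kappa\epsilon\min\{M,\epsilon^{-3/2}\}$ |

**Remark 2.** The lower bound covers seed pools, compressed checkpoints, error feedback, and any number of local steps. Its dependence on how often a client can return is necessary, as the next result shows.

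**Theorem 3 (A retained cohort).** Suppose the server may sample a cohort once and contact it in every round. Under Assumptions 1 and 2, $O(\kappa^{3/2}\epsilon^{-5/2}\log(\kappa/\epsilon))$ bits suffice for success probability $3/4$, for all $M,d,\rho$.

For fixed $\kappa$, $\rho\ge\epsilon^{-1/2}$ and $M\ge\epsilon^{-2}$, this is polynomially below the cost $\epsilon^{-3}$ in Corollary 1.

## References

- Akiyama (2026). Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
- Fang, Li, Lin, Zhang (2018). SPIDER. *NeurIPS*.
- Feldman, Steinke (2018). Calibrating noise to variance in adaptive data analysis. *COLT*.
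- Gruntkowska, Tyurin, Richtárik (2024). Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. arXiv:2402.06412.
- Li, Ying, Liu, Dong, Yang (2025). Achieving dimension-free communication in federated learning via zeroth-order optimization. *ICLR*; arXiv:2405.15861.
- Li, Ying, Liu, Dong, Yang (2026). Converge faster, talk less. *ICLR*; arXiv:2506.02370.
- Malladi et al. (2023). Fine-tuning language models with just forward passes. *NeurIPS*.
- Nguyen, Liu, Scheinberg, Takáč (2017). SARAH. *ICML*.
- Nisan, Wigderson (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- Peng, Tang, Jia (2026). Lower bounds for smooth nonconvex zeroth-order optimization. arXiv:2610.27550.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Qin et al. (2024). Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes. arXiv:2312.06353.
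- Razborov (1992). On the distributional complexity of disjointness. *Theoret. Comput. Sci.*
- Shamir (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. arXiv:1311.3494.
- Tyurin (2025). Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
- Yue et al. (2023). CORE: Common random reconstruction for distributed optimization with provable low communication complexity. Preprint.
- Zhang, Li, Thekumparampil, Oh, He (2024). DPZero. *ICML*.
- Zhou, Liu, Suzuki (2026). Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

## A Conclusion and Future Work

Under random participation, the optimal dimension-free communication is the length of the log multiplied by $\min\{M,N\}$. For large populations, the downlink is therefore polynomially more expensive than the uplink.

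We have not optimized the logarithmic factors or the dependence on $L,D,\sigma_G$. We do not determine the optimum when $S\gg N$ or when a cohort can be retained. The class in which clients are $L$-smooth but only their average has low effective rank lies between the two cases of the table, and its exact cost also remains open.

## B Theoretical Proof

### B.1 A Lemma for the Zeroth-Order Step

**Lemma 1.** Fix $x,v\in\mathbb R^d$ and $P\ge\kappa$. Let $z_1,\dots,z_P$ be independent standard Gaussian vectors. Let $e_1,\dots,e_P$ be centered, with variance at most $\varsigma^2$, and independent of each other and of the $z_p$. Put
$$x^+=x-\frac\eta P\sum_p(\langle z_p,v\rangle+e_p)z_p,\qquad V=\|v\|^2+\varsigma^2.$$
Then
$$\mathbb Ef(x^+)\le f(x)-\eta\langle\nabla f(x),v\rangle+2L\eta^2V,\qquad \mathbb E\|\nabla f_i(x^+)-\nabla f_i(x)\|^2\le16\rho^2L^2\eta^2V.$$

*Proof.* Suppose $\|\nabla^2g\|\le\bar L$ and $\|\nabla^2g\|_*\le\kappa\bar L$. Let $G$ be a centered Gaussian vector with covariance $\Sigma\preceq\beta^2I$, and put $u(x)=\mathbb Eg(x+G)-g(x)$. Since
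$$\frac{d}{dt}\mathbb Eg(x+\sqrt tG)=\tfrac12\mathbb E\operatorname{tr}\big(\Sigma\nabla^2g(x+\sqrt tG)\big),$$
we have $|u|\le\kappa\bar L\beta^2/2$. The function $u$ is $2\bar L$-smooth, so $\|\nabla u\|^2\le4\bar L(u-\inf u)\le4\kappa\bar L^2\beta^2$. By the Gaussian Poincaré inequality, the variance of $\nabla g(x+G)$ is at most $\beta^2\sup\|\nabla^2g\|_F^2\le\kappa\bar L^2\beta^2$. Hence
$$\mathbb Eg(x+G)\le g(x)+\tfrac12\kappa\bar L\beta^2,\qquad \mathbb E\|\nabla g(x+G)-\nabla g(x)\|^2\le5\kappa\bar L^2\beta^2.\tag{1}$$

Split $x^+-x=\delta+G$ into its components along $v$ and orthogonal to $v$, using any axis if $v=0$. Gaussian moments give $\mathbb E\delta=-\eta v$ and $\mathbb E\|\delta\|^2\le3\eta^2V$.

Condition on the $e_p$ and on the components of the $z_p$ along this axis. Then $\delta$ is fixed, and $G$ is centered Gaussian with
$$\beta^2=\frac{\eta^2}{P^2}\sum_p(\langle z_p,v\rangle+e_p)^2,\qquad\text{so that}\qquad\kappa\,\mathbb E\beta^2\le\eta^2V.$$
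Apply smoothness from $x$ to $x+\delta$, and then apply (1) at $x+\delta$. ∎

### B.2 Proof of Theorem 1

Choose $\eta=1/(8L)$, $P=\lceil\kappa\rceil$, $R=\lceil800LD/\epsilon\rceil$, and
$$q=\Big\lceil\frac1{\rho\sqrt\epsilon}\Big\rceil,\qquad m_0=\Big\lceil\frac{50\sigma_G^2}\epsilon\Big\rceil,\qquad m_1=\lceil\rho^2q\rceil,\qquad\Delta^2=\frac{\epsilon}{50q}.$$

**The ideal run.** First use exact directional derivatives and unbounded integers. At the start of an epoch, let $v_r$ be the batch average of $\nabla f_i(x_r)$. In other rounds, let $v_r-v_{r-1}$ be the batch average of $\nabla f_i(x_r)-\nabla f_i(x_{r-1})$. Then
$$\hat a_{r,p}=\langle z_{r,p},v_r\rangle+e_{r,p},$$
where $e_{r,p}$ collects rounding errors and has variance at most $(q+1)\Delta^2/12\le\varsigma^2:=\epsilon/50$.

The individual rounding errors are independent of each other, the directions and the schedule. The pair $(x_r,v_r)$ depends only on the schedule and on $(z_{t,p},e_{t,p})$ for $t<r$. Thus Lemma 1 applies conditionally at every step.

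Write $G_r=\mathbb E\|\nabla f(x_r)\|^2$ and $\mathcal E_r=\mathbb E\|v_r-\nabla f(x_r)\|^2$. Summing the first bound of Lemma 1 gives
$$\sum_r\big(G_r+\tfrac12\mathbb E\|v_r\|^2\big)\le16LD+\sum_r\mathcal E_r+\tfrac12R\varsigma^2.\tag{2}$$
At the start of an epoch, $\mathcal E_r\le\sigma_G^2/m_0$. In other rounds, the new batch is independent of $(x_r,x_{r-1},v_{r-1})$, so the second bound gives
$$\mathcal E_r\le\mathcal E_{r-1}+\frac{\rho^2}{4m_1}\big(\mathbb E\|v_{r-1}\|^2+\varsigma^2\big).$$
Therefore $\sum_r\mathcal E_r\le R\sigma_G^2/m_0+\frac14\sum_r(\mathbb E\|v_r\|^2+\varsigma^2)$. Substituting into (2) yields $\frac1R\sum_rG_r\le3\epsilon/50$. By Markov's inequality, the ideal run fails with probability at most $0.06$.

**Counting scalars.** If $q=1$, there are $Rm_0=O(N)$ sessions. Otherwise there are at most $\lceil R/q\rceil m_0+Rm_1=O(N)$ sessions, and $qm_1=O(1/\epsilon)$. In both cases the uplink carries $O(RP/\epsilon)$ scalars. Each participating client receives each of the $RP$ log entries at most once.

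**Finite precision.** We have $G_r\le\sum_tG_t=O(1)$, and each direction is independent of the points at which it is evaluated. Every transmitted real therefore has second moment $O(q^2)$. By Chebyshev's inequality and a union bound, words of $O(\log(\kappa/\epsilon))$ bits hold all the integers with probability at least $0.99$. Integers that do not fit are clipped.

A finite difference differs from the directional derivative by at most $\rho L\mu\|z\|^2/2$. Along the ideal run, this changes a given integer with probability at most $\rho L\mu d/\Delta$. For sufficiently small $\mu$, no integer changes with probability at least $0.99$. The actual and ideal runs thus agree with probability at least $0.98$. ∎

### B.3 Proof of Theorem 2

We first build a low-dimensional landscape whose stationary points can be reached only by learning a long sequence of keys. We then put it behind a password of $\widetilde\Omega(\kappa/\epsilon)$ bits. Each client holds a noisy copy of the landscape among exponentially many decoys, and must be told which copy is real.

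Take $c_0$ large, so that $n$ exceeds every absolute constant needed below. Set
$$s=\sqrt{\min\{LD,\sigma_G^2\}/\epsilon}.$$
Then $s\ge n^{20}$ and $M\ge s^2$. Replacing $\rho$ by $\min\{\rho,s\}$, we may assume $\rho\le s$ and $N=\Theta(\rho s^3)$. Put
$$A=\frac s{n^8},\qquad\ell_*=\frac{s\rho}{n^{10}},\qquad k=\Big\lfloor\frac{\kappa s^2}{4n^{10}}\Big\rfloor,\qquad J=\lceil e^{k/32}\rceil,\qquad b=\Big\lfloor\frac{k}{100\ln(2S+1)}\Big\rfloor.$$

#### Step 1: A long chain in few dimensions

Fix smooth functions with the following properties.

- $\psi:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,-1]$, and equals $1$ on $[1,\infty)$.
- $\tau:\mathbb R\to[0,5]$ is nondecreasing, with $\tau'\ge1$ on $[-2,2]$.
- $\chi,\gamma,\zeta$ are radial, nonincreasing in the radius, and take values in $[0,1]$.
  - $\chi$ equals $1$ up to radius $0.1$ and vanishes from radius $0.2$.
  - $\gamma$ is constant near zero, has slope at most $-1$ on radii $[0.1,0.2]$, and vanishes from radius $0.3$.
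  - $\zeta$ equals $1$ up to radius $2$ and vanishes from radius $3$.
- $\omega$ is radial and nondecreasing in the radius, vanishes up to radius $1$, and has slope $3$ from radius $2$.

We choose them with gradients and Hessians of norm $O(1)$ in every dimension. Define
$$p_v(u)=5\zeta(u)\big(15-\|u\|^2+2\langle v,u\rangle\big),$$
which is affine in $v$. For unit $v$, it equals $5\zeta(u)(16-\|u-v\|^2)\in[0,80]$.

Let $v$ be a unit vector and $e=(v-u)/\|v-u\|$. Moving along $e$ does not increase $\|u\|$ when $\|u\|\ge1$. Hence $p_v$, $-\omega$, $\chi(\cdot-v)$ and $\gamma(\cdot-v)$ all have nonnegative derivative along $e$. Moreover,
$$\partial_e(p_v-\omega)(u)\ge1\qquad\text{if }\|u-v\|\ge0.1.\tag{3}$$
Indeed, $\partial_ep_v=10\|u-v\|$ when $\|u\|\le2$, and $\partial_e\|u\|\le-1/3$ when $\|u\|\ge2$.

Consider the binary tree whose internal nodes are the words of length less than $h$ with no two consecutive ones. Their remaining children are leaves. With $\varphi$ the golden ratio, there are $T=\Theta(\varphi^h)$ internal nodes, and a constant fraction have depth $h-1$. Choose the largest $h$ with $T\le s\rho/n^{16}$. Then $3\le h\le n$ and $T\le A^2$.

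List all nodes from left to right as $\lambda_1,\nu_1,\lambda_2,\dots,\nu_T,\lambda_{T+1}$, where the $\lambda_t$ are the leaves. The last internal node $\nu_T$ is the word $1$, and
$$\lambda_t\in\{\nu_t0,\ \nu_t01,\ \nu_t011\}\qquad(t\le T).\tag{4}$$

Greedy packing and Hoeffding's inequality give a set $\mathcal V\subset\{\pm n^{-1/2}\}^n$ of $\lceil e^{n/8}\rceil$ points at mutual distance at least $1$. Give each $\nu_t$ an independent uniform *key* $v_t\in\mathcal V$.

Let $\ell_j=\varphi^{(h-j)/2}$. Write $x=(\ell_ju_j,\ell_j\xi_j)_{0\le j<h}$, with $u_j\in\mathbb R^n$ and $\xi_j\in\mathbb R$. Set $\Phi_{\lambda_{T+1}}=B_{\lambda_{T+1}}=0$. For $\nu=\nu_t$ of depth $j$, define
$$\Phi_{\lambda_t}=\ell_jp_{v_t}(u_j),\qquad B_{\lambda_t}=80\ell_j,\qquad B_\nu=B_{\nu0}+B_{\nu1}+11\ell_j,$$
$$\begin{aligned}\Phi_\nu={}&(1-\psi(\xi_j))\Phi_{\nu0}+\psi(\xi_j)\chi(u_j-v_t)(B_{\nu0}+\Phi_{\nu1})\\&+\ell_j\big[5-\tau(\xi_j)+2\chi(u_j-v_t)\tau(\xi_j)+\gamma(u_j-v_t)\big].\end{aligned}\tag{5}$$

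Induction gives $0\le\Phi_\nu\le B_\nu$. There are $O(\varphi^i)$ nodes $i$ levels below $\nu$. By (4), each contributes $O(\ell_j\varphi^{-i/2})$ to $B_\nu$. Thus $B_\nu=O(\ell_j^2)$.

Let $\Phi$ be the function at the root, and put $\Psi(x)=\sum_j\ell_j(\omega(u_j)+\omega(\xi_j))$.

**Lemma 2.** If $\|u_1-v_T\|>0.1$, then $\|\nabla(\Phi-\Psi)(x)\|\ge1$.

*Proof.* Walk down from the root. At $\nu=\nu_t$ of depth $j$, let $\delta=\|u_j-v_t\|$. Go right if $\delta\le0.1$ and $\xi_j\ge1$. Go left if $\delta\ge0.2$ and $\xi_j\le-1$. Otherwise stop.

At each move, the chosen child has coefficient one in (5), and the other has coefficient zero. So at a visited node $\nu$, the functions $\Phi$ and $\Phi_\nu$ have the same derivatives in $(u_j,\xi_j)$. The function $\Phi_{\nu1}$ does not depend on this block. The function $\Phi_{\nu0}$ depends on it only through $p_{v_t}(u_j)$, with a nonnegative coefficient.

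If the walk stops at $\nu$, there are three cases.

- If $\delta\le0.1$ and $\xi_j<1$, increase $\xi_j$. Since $B_{\nu0}+\Phi_{\nu1}\ge\Phi_{\nu0}$, the derivative of $\Phi-\Psi$ is at least $\ell_j(\tau'-\omega')\ge\ell_j$.
- If $\delta\ge0.2$ and $\xi_j>-1$, decrease $\xi_j$. The derivative is at least $\ell_j(\tau'+\omega')\ge\ell_j$.
- If $0.1<\delta<0.2$, move $u_j$ toward $v_t$. The $\gamma$ term contributes at least $\ell_j$, and no term contributes negatively.

If the walk reaches $\lambda_t$ with $t\le T$, it went left at $\nu_t$. Move $u_j$ toward $v_t$, where $j=|\nu_t|$. By (3), the derivative is at least $\ell_j$.

In each case, dividing by $\ell_j$ gives a directional derivative of at least one in $x$. Finally, reaching $\lambda_{T+1}$ requires going right at $\nu_T$, which the hypothesis excludes. ∎

#### Step 2: Writing the chain as a sparse table

An *address* of a node is obtained by replacing each $1$ in its word by an element of $\mathcal V$. The *true* address uses, at each right turn, the key of the node where the turn is made.

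For an address $\alpha$, let $W_\alpha$ be the product over $j<|\alpha|$ of the following factors: $1-\psi(\xi_j)$ if $\alpha_j=0$, and $\psi(\xi_j)\chi(u_j-\alpha_j)$ otherwise.

Define *cells* $c$ by the next table. In the first three rows, $\alpha$ is any address of an internal node $\nu$ of depth $j$, and $v\in\mathcal V$. In the last two, $\alpha$ is any address of $\lambda_t$ with $t\le T$, and $j=|\nu_t|$.

| Owner | Function $\phi_c$ | Coefficient $\theta_c$ if the owner is true |
|---|---|---|
| $\alpha$ | $W_\alpha(5-\tau(\xi_j))$ | $\ell_j$ |
| $\alpha v$ | $W_\alpha(2\chi(u_j-v)\tau(\xi_j)+\gamma(u_j-v))$ | $\ell_j$ |
| $\alpha v$ | $W_{\alpha v}$ | $B_{\nu0}$ |
| $\alpha$ | $5W_\alpha\zeta(u_j)(15-\lVert u_j\rVert^2)$ | $\ell_j$ |
| $\alpha$ | $10n^{-1/2}W_\alpha\zeta(u_j)u_{j,l}$, for $l\le n$ | $\ell_j\sqrt n\,v_{t,l}$ |

Set $\theta_c=0$ if the owner is not true. Expanding (5) gives $\Phi=\sum_c\theta_c\phi_c$. The functions $\phi_c$ do not depend on the keys, and there are at most $e^{n^2}$ of them.

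Call $j$ the *level* of a cell, and call the cells in the last row *pointer cells*. Put $a_c=A+n^2\ell_j^2$. Then $|\theta_c|/a_c=O(n^{-2})$.

**Lemma 3.** Everywhere, $0\le\Phi\le\ell_*$, $\|\nabla^2\Phi\|\le n^6$, and
$$\sum_ca_c|\phi_c|\le2n^8\ell_*,\qquad\sum_ca_c\|\nabla^o\phi_c\|\le s/n^2\quad(o=1,2).$$

*Proof.* The bumps around distinct keys have disjoint supports. At each depth, the possible factors of $W_\alpha$ therefore sum to at most one. The norms of their first and second derivatives in $(u_j,\xi_j)$ sum to $O(1)$. By the product rule, the norms of the order-$o$ derivatives of $W_\alpha$ in these variables, summed over addresses of one length, total $O(h^o)$.

The remaining factors in the table contribute $O(\sqrt n)$. By (4), a level-$j$ cell involves only blocks of depth at most $j+2$, whose scales are $\Omega(\ell_j)$. Hence, in the variable $x$,
$$\sum_{c\text{ of level }j}\|\nabla^o\phi_c\|=O(n^{5/2}\ell_j^{-o}),\qquad o=0,1,2.$$

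Sum over the at most $n$ levels, using $1\le\ell_j=O(\sqrt T)$ and $T\le A^2$. The weighted sums are at most $n^6(A+T)\le2n^8\ell_*$ for $o=0$, and at most $n^6A=s/n^2$ for $o=1,2$. The Hessian bound follows in the same way from $|\theta_c|=O(\ell_j^2)$. Finally, $\Phi=O(T)$, while $\ell_*\ge n^6T$. ∎

Say that a node has *stage* $t$ if its leftmost leaf is $\lambda_t$. Let $I_t$ be the set of cells owned by true addresses of stage-$t$ nodes. For $t\ge2$, these nodes have the form $\nu_{t-1}10\cdots0$. We record three consequences.

**(a)** The sets $I_1,\dots,I_{T+1}$ partition the support of $\theta$, and each has at most $n+h+3$ cells.

**(b)** The set $I_t$ is determined by $v_1,\dots,v_{t-1}$. Its coefficients are fixed constants, except that the pointer coefficients encode $v_t$.

**(c)** For fixed $v_1,\dots,v_{t-1}$, the sets $I_{t+1}$ arising from different values of $v_t$ are disjoint.

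#### Step 3: The clients

Draw a uniform *password* $w\in\{\pm(2k)^{-1/2}\}^{2k}$. Odd-numbered clients are given its first half, and even-numbered clients its second half. Let $w^{(i)}$ be client $i$'s half, padded with zeros and divided by the fraction of clients of its parity. Then $\|w^{(i)}\|\le3$ and $\frac1M\sum_iw^{(i)}=w$.

Client $i$ also has a list $w_{i,1},\dots,w_{i,J}$. At an independent uniform position $l_i$, the entry is $w$. The other entries are *decoys*. They agree with $w$ on the client's half and are independent and uniform on the other half. Consequently,
$$l_i\text{ is independent of client }i\text{'s half and list.}\tag{6}$$

Given the keys, lists and positions, draw independent signs $X_{i,l,c}\in\{\pm1\}$. Their mean is $\theta_c/a_c$ if $l=l_i$, and zero otherwise. For $y=\ell_*u\in\mathbb R^{2k}$, define
$$F_i(x,y)=\Psi(x)+\ell_*\big(\omega(u)-p_{w^{(i)}}(u)\big)-\sum_{l=1}^J\chi(u-w_{i,l})\sum_ca_cX_{i,l,c}\phi_c(x).$$
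With $\Lambda=n^9s/\rho$, the client's loss is
$$f_i(z)=\frac{4\epsilon\Lambda}{L}\,F_i\Big(\frac{Lz}{2\sqrt\epsilon\,\Lambda}\Big).\tag{7}$$
This rescaling multiplies gradients by $2\sqrt\epsilon$ and Hessians by $L/\Lambda$. The dimension is $(n+1)h+2k\le\kappa s^2\le d$, and any further coordinates are unused.

**Lemma 4.** With probability at least $0.98$, the losses (7) satisfy Assumptions 1 and 2, Remark 1, and $f(0)-\inf f\le D$. On the same event, every successful output has $\|u_1-v_T\|\le0.1$.

*Proof.* Any two points among the password and the decoys are independent on at least one half. By Hoeffding's inequality, they differ in at least $k/4$ coordinates except with probability $e^{-k/8}$. Thus all these points are at least $0.7$ apart, except with probability $(MJ)^2e^{-k/8}\le0.01$.

Since $M\ge s^2$, Hoeffding's inequality also gives
$$\Big|\frac1M\sum_iX_{i,l_i,c}-\frac{\theta_c}{a_c}\Big|\le\frac{2n}s\qquad\text{for all }c,$$
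except with probability $2e^{-n^2}$. Assume both events.

Each decoy belongs to one client, so it enters $F=\frac1M\sum_iF_i$ with weight $1/M\le2n/s$. Therefore
$$F=\Psi+\ell_*(\omega-p_w)-\chi(u-w)\Phi-\sum_{w'}\chi(u-w')E_{w'}(x),$$
where $w'$ ranges over the password and the decoys. The bumps have disjoint supports, and Lemma 3 gives
$$|E_{w'}|\le\ell_*/n,\qquad\|\nabla E_{w'}\|\le2/n,\qquad\|\nabla^2E_{w'}\|\le2/n.$$

*Stationary points.* If $\|u-w\|>0.1$, moving $y$ toward $\ell_*w$ decreases $F$ at rate at least $1-O(1/n)$, by (3) and $\Phi\ge0$. If $\|u-w\|\le0.1$ and $\|u_1-v_T\|>0.1$, Lemma 2 gives $\|\nabla_xF\|\ge1-2/n$. In both cases $\|\nabla f\|^2>\epsilon$.

*Initial gap.* We have $F(0)\le0$ and $F\ge-82\ell_*$. Since $\Lambda\ell_*=s^2/n$, the gap of $f$ is at most $328\epsilon s^2/(nL)\le D$.

*Dissimilarity.* Lemma 3 gives $\|\nabla(F_i-\Psi)\|\le s/n^2+O(n^8)\le s/4$. Hence $\|\nabla f_i-\nabla f\|\le s\sqrt\epsilon\le\sigma_G$.

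*Curvature.* The $xx$, $xy$ and $yy$ blocks of $\nabla^2F_i$ have norms
$$O(s/n^2),\qquad O(n^8/\rho),\qquad O(n^8/\ell_*).$$
The last two bounds also hold for $F$, whose $xx$ block has norm $O(n^6)$. Let
$$H_0=\operatorname{diag}(h_xI,h_yI),\qquad h_x=\frac{n^7s}{4\rho},\qquad h_y=\frac{n^9}{\ell_*}.$$
Since $\sqrt{h_xh_y}=n^{13}/(2\rho)$, the block bounds imply $\pm\nabla^2F\preceq H_0$ and $\pm\nabla^2F_i\preceq\rho H_0$. Also, $\|H_0\|\le\Lambda$ and
$$\operatorname{tr}H_0\le2n^2h_x+2kh_y\le\kappa\Lambda.$$
Take $H=LH_0/\Lambda$. Evaluating the two-sided bounds in an eigenbasis of each Hessian gives the trace-norm bounds of Assumption 2. ∎

#### Step 4: The transcript does not reveal the last key

**Lemma 5.** Let $\pi$ be a product law on finitely many signs, and let $\pi(\mathcal R)>0$. Let $K_0,K_1,\dots,K_m$ be disjoint sets of coordinates. There are numbers $\delta_l\ge0$, depending only on these data, with
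$$\sum_{l=1}^m\delta_l\le\ln\frac1{\pi(\mathcal R)}$$
and with the following property. Suppose $d\pi'/d\pi\in[\frac12,2]$ depends only on $K_0$, and $d\pi''/d\pi'\le B$ depends only on $K_l$. Then
$$\Big|\frac{\pi''(\mathcal R)}{\pi'(\mathcal R)}-1\Big|\le3B\sqrt{\delta_l}.$$

*Proof.* Under $\pi(\cdot\mid\mathcal R)$, let $\delta_l$ be the expected KL divergence of the law of $X_{K_l}$ given $X_{K_0}$ from its marginal under $\pi$. The sum bound follows from the chain rule and the superadditivity of divergence from a product law.

The density $d\pi''/d\pi'$ has mean one under $\pi$. Conditioning on $X_{K_0}$ and applying Pinsker's and Jensen's inequalities gives
$$|\pi''(\mathcal R)-\pi'(\mathcal R)|\le2B\,\pi(\mathcal R)\sqrt{\delta_l/2}.$$
Divide by $\pi'(\mathcal R)\ge\pi(\mathcal R)/2$. ∎

Fix the schedule and all randomness of the protocol. Extend the protocol arbitrarily to inputs outside the event of Lemma 4, with each party falling silent before it sends more than $C$ bits. Write poly for a fixed power of $MSC$. The logarithm of the number of transcripts is at most poly, and so is $T\le M$.

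Set $m_t=\lfloor A^2/(25n^2)\rfloor$ if $\nu_t$ has depth $h-1$. Set $m_t=0$ for all other $t\le T+1$, including $T$ and $T+1$. Define
$$N_0=\sum_tm_t=\Omega(\rho s^3/n^{34}).$$
Stop the protocol, with an arbitrary output, before informed session number $N_0+1$. *Phase $t$* ends after informed session number $m_1+\dots+m_t$, or when the protocol stops if that is earlier.

Call the keys, password, lists and positions the *hidden variables*. Given them, let $\pi_{i,t}$ be the law of client $i$'s sign table in which only the cells $I_1\cup\dots\cup I_t$ of row $l_i$ keep their biases. Thus $\pi_{i,0}$ is uniform and $\pi_{i,T+1}$ is the true law. By (a), adding any of the biases of one stage multiplies the density by a factor in $[\frac12,2]$.

At any time, let $\mathcal R_i$ be the set of sign tables consistent with client $i$'s replies so far. Let $\mathbb P$ be the true joint law of the hidden variables and the transcript. Given the hidden variables, a transcript has $\mathbb P$-probability $\prod_i\pi_{i,T+1}(\mathcal R_i)$.

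Define a second law $\mathbb Q$, with the same distribution of hidden variables, by generating each reply from a freshly drawn table:

- in an uninformed session, draw from $\pi_{i,0}(\cdot\mid\mathcal R_i)$;
- in an informed session of phase $t$, draw from $\pi_{i,t}(\cdot\mid\mathcal R_i)$.

By (b) and $m_T=m_{T+1}=0$, the transcript is independent of $v_T$ under $\mathbb Q$.

**Lemma 6.** The total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $0.01$.

*Proof.* A client's uninformed sessions precede its informed ones. Let $\mathcal R_i^{\rm u}$ be its set after the uninformed sessions, and let $\mathcal R_i^t$ be its set at the end of phase $t$. Let $t_i$ be the phase of its first informed session, or $T+1$ if there is none. Telescoping the conditional probabilities gives
$$\frac{d\mathbb P}{d\mathbb Q}=\prod_i\Big(Y_i\prod_{t=t_i}^TZ_{i,t}\Big),\qquad Y_i=\frac{\pi_{i,t_i}(\mathcal R_i^{\rm u})}{\pi_{i,0}(\mathcal R_i^{\rm u})},\qquad Z_{i,t}=\frac{\pi_{i,t+1}(\mathcal R_i^t)}{\pi_{i,t}(\mathcal R_i^t)}.$$
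For nonnegative numbers, $(1-\prod_ja_j)_+\le\sum_j|1-a_j|$. The distance is therefore at most
$$\sum_i\mathbb E_{\mathbb Q}|Y_i-1|+\sum_i\sum_{t=1}^T\mathbb E_{\mathbb Q}|Z_{i,t}-1|.\tag{8}$$

*Uninformed clients cannot locate the real row.* Under $\mathbb Q$, we may generate all of client $i$'s uninformed replies from one independent uniform table $X_i'$. There are at most $(S+1)(2S+1)^b$ sequences of messages to this client with total length at most $b$.

Fix one such sequence. Given the client's half and list, its replies partition the tables. Let $\mathcal R$ be the part containing $X_i'$. Then $\mathbb E\ln(1/\pi_{i,0}(\mathcal R))$ is the conditional entropy of the replies, which is at most poly.

Apply Lemma 5 to $\pi_{i,0}$, with $K_0$ empty and the $J$ rows as the other sets. By (6), $l_i$ is independent of $\mathcal R$. Hence $\mathbb E\delta_{l_i}\le\mathrm{poly}/J$.

The value of $\delta_{l_i}$ for the actual message sequence is at most its sum over all sequences. Since $d\pi_{i,t_i}/d\pi_{i,0}\le2^{T+1}$, we obtain
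$$\mathbb E_{\mathbb Q}|Y_i-1|\le3\cdot2^{T+1}\sqrt{\mathrm{poly}\cdot e^{k/100}/J}\le e^{-k/200}.\tag{9}$$
The last step uses $T=O(k/n^6)$, $\mathrm{poly}\le e^n$ and $k\ge n^{29}$.

*Informed clients cannot run ahead.* Fix $t\le T$. Obtain $\pi^\circ_{i,t}$ from $\pi_{i,t}$ by removing the biases of the pointer cells in $I_t$. Define $\mathbb Q^\circ$ like $\mathbb Q$, but use these laws for all informed replies in phase $t$. Consider both processes only until the end of that phase.

By (b), under $\mathbb Q^\circ$ the key $v_t$ is independent of the transcript and the other hidden variables, taken jointly.

Every table law in use has density between $2^{-(T+1)}$ and $2^{T+1}$ relative to the uniform law. Each conditional reply probability is therefore within a factor $4^{T+1}$ of its value under the uniform law. The product of these uniform values over client $i$'s replies is $\pi_{i,0}(\mathcal R_i^t)$. The transcript has entropy at most poly, so
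$$\mathbb E_{\mathbb Q^\circ}\ln\frac1{\pi^\circ_{i,t}(\mathcal R_i^t)}\le\mathrm{poly}+(2S+1)(T+1)\ln2\le\mathrm{poly}.$$

Apply Lemma 5 to $\pi^\circ_{i,t}$ and $\mathcal R_i^t$, with $\pi'=\pi_{i,t}$ and $\pi''=\pi_{i,t+1}$. Within row $l_i$, take $K_0$ to be the pointer cells of $I_t$. Take the other sets to be the $|\mathcal V|$ possible sets $I_{t+1}$, which are disjoint by (c). Averaging over the independent key $v_t$ gives
$$\mathbb E_{\mathbb Q^\circ}(Z_{i,t}-1)^2\le\mathrm{poly}/|\mathcal V|.$$

It remains to pass to $\mathbb Q$. If $m_t=0$, the two laws agree. Otherwise each removed bias is at most $\ell_{h-1}/A\le1.3/A$ in absolute value. For every client, $d\pi_{i,t}/d\pi^\circ_{i,t}$ then lies in $[e^{-2n/A},e^{2n/A}]$.

Each of the at most $m_t$ affected replies thus has a likelihood ratio within $5n/A$ of one, with conditional mean one. Consequently,
$$\mathbb E_{\mathbb Q^\circ}\Big(\frac{d\mathbb Q}{d\mathbb Q^\circ}\Big)^2\le\Big(1+\frac{25n^2}{A^2}\Big)^{m_t}\le e.$$
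By Cauchy–Schwarz,
$$\mathbb E_{\mathbb Q}|Z_{i,t}-1|\le\mathrm{poly}\cdot e^{-n/16}.\tag{10}$$
For sufficiently large $c_0$, the bounds (9) and (10) make (8) at most $0.01$. ∎

**Completing the proof.** The block $u_1$ of the output is within distance $0.1$ of at most one key. Under $\mathbb Q$, that key equals $v_T$ with probability at most $1/|\mathcal V|$. By Lemma 6, the probability under $\mathbb P$ is at most $0.02$.

Average over the schedule and the protocol's randomness, and condition on the event of Lemma 4. On some valid instance, the stopped protocol succeeds with probability at most $0.02/0.98<1/10$. On valid instances, it agrees with the original protocol whenever the latter uses at most $N_0$ informed sessions. Finally, $b=\Omega(\kappa/(\epsilon n^{11}))$ and $N_0=\Omega(N/n^{34})$. ∎

### B.4 Proof of Theorem 3

Draw a cohort $\mathcal C=(i_1,\dots,i_m)$ independently and uniformly. Run Algorithm 1 with $q=1$ and the corresponding $\eta,P,R,\Delta$ of Section B.2, using this cohort in every round. Before rounding each accumulator, add independent $\mathcal N(0,\epsilon/50)$ noise. As in Section B.2, it suffices to analyze the ideal run, for which (2) holds with $\varsigma^2=\epsilon/25$.

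Let $\mathcal Z$ collect the directions and rounding errors, which are independent of $\mathcal C$. Write $\mathsf I$ for mutual information. Independence of the cohort members gives
$$\mathsf I(\mathcal C;x_r)\le\mathsf I(\mathcal C;\hat a\mid\mathcal Z)\le\sum_{j=1}^m\mathsf I(i_j;\hat a\mid\mathcal C_{-j},\mathcal Z).$$

By convexity, each summand is at most the expected KL divergence between the laws of the log before and after resampling $i_j$. Given the earlier entries, resampling shifts the Gaussian mean of an entry by $\langle z_{r,p},\nabla f_{i_j}(x_r)-\nabla f_{i_j'}(x_r)\rangle/m$. This shift has second moment at most $4\sigma_G^2/m^2$. The chain rule now gives
$$\mathsf I(\mathcal C;x_r)\le\frac{100RP\sigma_G^2}{m\epsilon}.$$

We use the following inequality of Pinelis (1994). The average of $m$ independent centered vectors of norm at most $\sigma_G$ in a Hilbert space has norm at least $t$ with probability at most $2e^{-mt^2/(2\sigma_G^2)}$.

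For fixed $x$, the error $e(x)$ of the cohort's average gradient therefore satisfies $\mathbb E\exp(m\|e(x)\|^2/(4\sigma_G^2))\le3$. The variational formula for KL divergence yields
$$\mathcal E_r\le\frac{4\sigma_G^2}{m}\big(\mathsf I(\mathcal C;x_r)+\ln3\big)=O\Big(\frac{\kappa}{m^2\epsilon^2}+\frac1m\Big).$$

A choice $m=O(\sqrt\kappa\,\epsilon^{-3/2})$ makes this at most $\epsilon/50$. Then (2) gives $\frac1R\sum_rG_r\le3\epsilon/50$, and the success probability follows as before. The protocol transmits $O(mRP)=O(\kappa^{3/2}\epsilon^{-5/2})$ words of $O(\log(\kappa/\epsilon))$ bits each. ∎
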